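# Nonlinear independent component analysis of measures and point-clouds

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when independent components of measure-valued data can be recovered after an arbitrary nonlinear mixing. Independent sources generate a product measure, which is pushed forward by an unknown measurable injection, and as few as two points are observed from each measure. Under three nondegeneracy conditions, none of which can be dropped, we prove that the data split uniquely into a Gaussian part and irreducible non-Gaussian components. Irreducible sources are identifiable if and only if no two of them are, up to relabeling, Gaussian with the same covariance. No isometry, smoothness, positivity, moment or rank assumption is needed. The proof builds a graph Laplacian from the co-occurrence of points, and shows that its eigenfunctions turn every nonlinear ICA problem into a linear one. We also prove that approximate solutions converge to the true components.

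## 1 Introduction

Independent component analysis (ICA) seeks to recover independent sources from a mixture. Two theorems delimit the classical theory. A linear mixture can be undone exactly when at most one source is Gaussian [2]. A general nonlinear mixture cannot be undone [12].

Li, Moosmüller and Wang [16] proposed a version of ICA in which each observation is a probability measure or a point-cloud, as in gene expression or flow cytometry data. Independent parameters $S=(S_1,\dots,S_n)$ generate a measure $\mathcal E(S)$, and one observes $A_\sharp\mathcal E(S)$ for an orthogonal matrix $A$. They show that Singer's spectral method [20] applies when $\mathcal E$ is almost an isometry into Wasserstein space. As steps towards a complete theory, they propose removing the almost-isometry assumption and treating nonlinear problems.

We do both for the model
$$\beta=f_\sharp\big(\mathcal E_1(S_1)\otimes\cdots\otimes\mathcal E_n(S_n)\big),\tag{1}$$
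where the families $\mathcal E_i$, the laws of the $S_i$ and the measurable injection $f$ are all unknown. One point from each measure gives the unsolvable problem of [12]. We show that with two points, the only remaining ambiguity is the rotation of identical Gaussian sources. The same holds for stationary time series.

Several sufficient conditions for identifiability from dependent observations are known [7, 10, 11, 19]. They require a differentiable mixing and conditions on derivatives of log-densities. In [11], for example, a mixed derivative must vanish nowhere, and a class of "quasi-Gaussian" sources is excluded. Results with auxiliary variables [13, 15] allow dependent $S_i$, but need a rank condition together with smoothness or an exponential family; see [4, 24] for recent accounts. The method of [21] uses infinitesimal clouds generated by Itô processes. To our knowledge, no necessary and sufficient condition was known for measurable mixings. Ours also covers discrete, compactly supported and multidimensional sources, and it assumes nothing about a competing solution except injectivity and independence.

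The proof draws on several earlier ideas. Eigenfunctions of a product are used for source separation in [20, 22, 26], and functions of earlier eigenfunctions are removed in [1, 22]. Functions that are additive over independent $\sigma$-algebras are central in [23]. Uniqueness of linear decompositions into independent subspaces is proved in [8]. Related factorization theorems exist for graphs [18], metric measure spaces [3] and metric spaces [17]. The new step is to extract, from the square root of the two-point density, canonical finite-dimensional spaces of functions on which all nonlinear decompositions act as orthogonal projections.

The paper makes three contributions. We reduce nonlinear ICA to linear ICA (Theorem 1). We deduce unique decomposition and the exact identifiability criterion (Theorems 2 and 3). Finally, we prove stability over all measurable demixing maps (Theorem 4).

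Section 2 collects background and definitions. Section 3 contains the main results, and Section 4 gives examples and counterexamples. Auxiliary results are proved in the Appendix.

## 2 Preliminaries

### 2.1 Linear ICA and Gaussian vectors

We use the Darmois–Skitovich theorem in the form of Ghurye and Olkin [6]. *Let $\xi,\xi'$ be independent random vectors in $\mathbb R^p$, and let $C_1,\dots,C_4$ be invertible matrices. If $C_1\xi+C_2\xi'$ and $C_3\xi+C_4\xi'$ are independent, then $\xi$ and $\xi'$ are Gaussian.* No moments are assumed, and degenerate Gaussians are allowed.

We also use the normal form of two orthogonal projections $P,Q$ of a finite-dimensional Euclidean space $V$, see [9]. There is an orthogonal decomposition
$$V=V^{11}\oplus V^{10}\oplus V^{01}\oplus V^{00}\oplus V^*,\tag{2}$$
where $P=aI$ and $Q=bI$ on $V^{ab}$. The space $V^*$ has an orthonormal basis of pairs $v_l\in\operatorname{ran}P$, $v_l'\in\ker P$ such that
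$$\cos\theta_l\,v_l+\sin\theta_l\,v_l'\in\operatorname{ran}Q,\qquad-\sin\theta_l\,v_l+\cos\theta_l\,v_l'\in\ker Q,\qquad0<\theta_l<\tfrac\pi2.\tag{3}$$
In particular, $P$ and $Q$ commute if and only if $V^*=0$.

### 2.2 Clouds and their factors

Let $(\mathbb X,\mathcal B)$ be a standard Borel space and $T\supseteq\{1,2\}$ a countable set. A *cloud* is a family $X=(X_t)_{t\in T}$ of random elements of $\mathbb X$ with a common law $\mu$. The main example is a conditionally i.i.d. sample from a random measure $\beta$. In that case, observing the cloud with $T=\mathbb N$ amounts to observing $\beta$. Functions and $\sigma$-algebras are taken modulo null sets, and *injective* means injective on a set of full measure.

Every $\sigma$-algebra $\mathcal A\subseteq\mathcal B$ is generated by a Borel map $a$. We write $X|\mathcal A$ for the cloud $(a(X_t))_{t\in T}$, and call $\sigma$-algebras *$X$-independent* if the corresponding clouds are independent. We use the following terms.

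- A *splitting* is an $X$-independent pair $(\mathcal A,\mathcal A')$ with $\mathcal A\vee\mathcal A'=\mathcal B$. Its members are *factors*.
- A nontrivial factor $\mathcal A$ is *irreducible* if $X|\mathcal A$ has no splitting into two nontrivial factors.
- A set $U$ of functions is *Gaussian* if $(u(X_t))_{u\in U,\,t\in T}$ is jointly Gaussian. A factor is *Gaussian* if some Gaussian set generates it.
- Two Gaussian factors are *twins* if they are generated by Gaussian sequences $(u_l)$ and $(u_l')$ such that $(u_l(X_t))_{l,t}$ and $(u'_l(X_t))_{l,t}$ have the same law.

All these notions are invariant under injective relabeling of $\mathbb X$.

Suppose that $\mathcal A,\mathcal A'$ are independent under some probability measure, and that $\mathcal C\subseteq\mathcal A$ and $\mathcal C'\subseteq\mathcal A'$. Then
$$\mathbb E[\varphi\mid\mathcal C\vee\mathcal C']=\mathbb E[\varphi\mid\mathcal C]\quad\text{for integrable $\mathcal A$-measurable }\varphi.\tag{4}$$
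In particular, $\mathcal A\subseteq\mathcal C\vee\mathcal C'$ forces $\mathcal C=\mathcal A$.

Let $Mb(x)=\mathbb E[b(X_2)\mid X_1=x]$ and $\mathcal S=\sigma(Mb:b\in L^2(\mu))$. We call $X$ *admissible* if it satisfies three conditions.

- **(A1)** The law of $(X_1,X_2)$ has a density $k$ with respect to $\mu\otimes\mu$.
- **(A2)** If $1_A(X_1)=1_B(X_2)$ almost surely, then $\mu(A)\in\{0,1\}$.
- **(A3)** $\mathcal S=\mathcal B$. Equivalently, $x\mapsto\operatorname{Law}(X_2\mid X_1=x)$ is injective.

Condition (A2) says that two points have no common information in the sense of [5]. It holds whenever $k>0$, but it allows $k$ to vanish on large sets.

## 3 Nonlinear ICA for point-clouds

Let $Z^1,\dots,Z^n$ be independent clouds, called *sources*, each in its own standard Borel space. We observe
$$X_t=f(Z_t^1,\dots,Z_t^n),\qquad t\in T,\tag{5}$$
where $f$ is an unknown Borel injection. Each source defines a factor of $X$, and we apply the terms of Section 2.2 to it. A sample from (1) has the form (5), with $Z^i$ sampled from $\mathcal E_i(S_i)$.

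**Example 1** Take $\mathcal E_i(s)=\mathcal N(s,c)$, so that $\beta=f_\sharp\mathcal N(S,cI)$. For orthogonal $f$ this is the basic example of [16]. We return to it in Section 4.1.

**Remark 1** For a sample from a random measure $\beta$, admissibility has a direct meaning. Condition (A1) holds if $\beta$ almost surely has a density with respect to a fixed $\sigma$-finite measure. Condition (A2) says that the measures overlap: no set $A$ with $0<\mu(A)<1$ has $\beta(A)\in\{0,1\}$ almost surely. Condition (A3) says that distinct points $x$ give distinct posterior laws of $\beta$. Indeed, $M=R^*R$ for the operator $Rb=\int b\,d\beta$, so the ranges of $M$ and $R^*$ have the same closure.

A nonlinear $f$ does not preserve Wasserstein distances, so we build a different graph. Its nodes are points, and its weights record how often points occur in the same cloud. Assume (A1) and (A2), and define on $L^2(\mu)$
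$$Hb(x)=\int\sqrt{k(x,y)}\,b(y)\,d\mu(y),\qquad K=HH^*.\tag{6}$$
The square root preserves products, and it makes $H$ a Hilbert–Schmidt operator of norm one for every $k$. Let $s_0>s_1>\cdots$ be the distinct positive eigenvalues of $K$, with finite-dimensional eigenspaces $E_j$. By Lemma 2, $E_0$ is spanned by a unit vector $h>0$. Put
$$\nu=h^2\mu,\qquad F_j=\{e/h:e\in E_j\}\subseteq L^2(\nu).$$
The $F_j$ are eigenspaces of the normalized graph Laplacian $L=I-D^{-1}W$ with weights $W(x,y)=h(x)K(x,y)h(y)$.

Next we remove what is predictable from earlier eigenfunctions. Let $\mathcal B_j=\sigma(F_0,\dots,F_j)$, so that $\mathcal B_0$ is trivial, and set
$$V_j=\{u-\mathbb E_\nu[u\mid\mathcal B_{j-1}]:u\in F_j\},\qquad V=\bigoplus_{j\ge1}V_j.\tag{7}$$
The sum is algebraic and orthogonal in $L^2(\nu)$, and each $V_j$ is finite-dimensional. We call $V$ the *feature space*. It depends only on the law of $(X_1,X_2)$.

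Let $\mathcal P$ be the set of orthogonal projections $P$ of $V$ that preserve every $V_j$ and for which $\sigma(PV)$ and $\sigma((I-P)V)$ are $X$-independent. Finding $\mathcal P$ is a linear ICA problem.

**Theorem 1 (Reduction to linear ICA)** *Let $X$ be admissible. Then $V$ generates $\mathcal B$. For every splitting $(\mathcal A,\mathcal A')$, the operator $P=\mathbb E_\nu[\,\cdot\mid\mathcal A]$ restricts to a member of $\mathcal P$, and*
$$\mathcal A=\sigma(PV),\qquad\mathcal A'=\sigma((I-P)V).$$
*This is an order-preserving bijection between factors and $\mathcal P$. Moreover, $PV$ is the feature space of $X|\mathcal A$.*

*Proof* By (7) we have $\mathcal B_j=\mathcal B_{j-1}\vee\sigma(V_j)$. Hence $\sigma(V)=\bigvee_j\mathcal B_j$, which equals $\mathcal B$ by Lemma 2 and (A3).

Fix a splitting. By Lemma 1 both restricted clouds are admissible, and $k=k_{\mathcal A}\otimes k_{\mathcal A'}$. Therefore $K=K_{\mathcal A}\otimes K_{\mathcal A'}$ and $h=h_{\mathcal A}h_{\mathcal A'}$. In particular, $\mathcal A$ and $\mathcal A'$ are also independent under $\nu$.

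Choose an orthonormal eigenbasis $(h_{\mathcal A}u_p)_{p\ge0}$ for the positive eigenvalues of $K_{\mathcal A}$, with $u_0=1$. Let $\alpha_p$ be the corresponding eigenvalue divided by the largest one. Since the largest is simple, $\alpha_0=1>\alpha_p$ for $p\ge1$. Define $u_q'$ and $\alpha_q'$ in the same way for $\mathcal A'$. Then
$$F_j=\operatorname{span}\{u_pu_q':s_0\alpha_p\alpha_q'=s_j\}.\tag{8}$$
It follows that $\mathcal B_{j-1}=\mathcal C\vee\mathcal C'$, where
$$\mathcal C=\sigma(u_p:s_0\alpha_p>s_j),\qquad\mathcal C'=\sigma(u'_q:s_0\alpha'_q>s_j).$$
A product in (8) with $p,q\ge1$ is $\mathcal B_{j-1}$-measurable, because both $s_0\alpha_p$ and $s_0\alpha'_q$ exceed $s_j$. Such products therefore contribute nothing to $V_j$. By (4), the remaining terms give
$$V_j=\operatorname{span}\{u_p-\mathbb E_\nu[u_p\mid\mathcal C]:s_0\alpha_p=s_j\}\ \oplus\ \operatorname{span}\{u'_q-\mathbb E_\nu[u'_q\mid\mathcal C']:s_0\alpha'_q=s_j\}.$$

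The operator $P$ is the identity on the first summand and zero on the second. As $j$ varies, the first summands are exactly the spaces (7) of $X|\mathcal A$, together with copies of the zero space. We have $\sigma(PV)\subseteq\mathcal A$ and $\sigma((I-P)V)\subseteq\mathcal A'$, so $P\in\mathcal P$. These two $\sigma$-algebras generate $\mathcal B$, so both inclusions are equalities by (4).

Conversely, each $P\in\mathcal P$ defines a splitting $(\sigma(PV),\sigma((I-P)V))$. Its projection fixes $PV$ and annihilates $(I-P)V$, so it equals $P$. $\square$

We can now prove the main result.

**Theorem 2 (Unique decomposition)** *Let $X$ be admissible. There are a Gaussian factor $\mathcal G$, possibly trivial, and an at most countable family $(\mathcal A_i)_{i\in\mathcal I}$ of irreducible non-Gaussian factors, which are mutually $X$-independent and generate $\mathcal B$. Every Gaussian factor is contained in $\mathcal G$, and every factor has the form*
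$$\mathcal G'\vee\bigvee_{i\in J}\mathcal A_i\tag{9}$$
*with $\mathcal G'$ a Gaussian factor and $J\subseteq\mathcal I$. The decomposition is unique up to order.*

*Proof* For $P,Q\in\mathcal P$, apply (2) in each $V_j$ and sum over $j$. Lemma 3 shows that the five resulting spaces generate mutually $X$-independent $\sigma$-algebras, and that $V^*$ is Gaussian. Thus the projection onto any sum of these spaces lies in $\mathcal P$. In particular, $\mathcal P$ contains the product of any two commuting members. Since it is also closed under $P\mapsto I-P$, irreducible factors correspond to minimal nonzero members of $\mathcal P$. By Lemma 4, the factor of $P$ is Gaussian exactly when $PV$ is Gaussian. We then call $P$ Gaussian.

Write $V_{\le j}=V_1\oplus\dots\oplus V_j$. Independence involves finitely many functions at a time. Hence a projection that agrees on each $V_{\le j}$ with some member of $\mathcal P$ belongs to $\mathcal P$.

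*The Gaussian part.* If $P$ and $Q$ are Gaussian, then
$$PV+QV=V^{11}\oplus V^{10}\oplus V^{01}\oplus V^*$$
is a sum of independent Gaussian spaces. It is therefore the range of a Gaussian member of $\mathcal P$. Let $P_0$ project onto the sum of the ranges of all Gaussian members. On each finite-dimensional space $V_{\le j}$, it agrees with a Gaussian member whose rank there is maximal. So $P_0$ is the largest Gaussian member of $\mathcal P$.

*The remaining part.* For every pair $P,Q\in\mathcal P$ we now have $V^*\subseteq P_0V$. When $P=P_0$, a nonzero $V^*$ would contain a nonzero vector of $\ker P_0$. Thus $P_0$ commutes with all of $\mathcal P$. Any two members of $\mathcal P$ commute on $(I-P_0)V$, because this space is orthogonal to their $V^*$.

Simultaneous diagonalization in each $V_j$ writes $(I-P_0)V$ as an orthogonal sum of countably many joint eigenspaces of $\mathcal P$. Let $P_i$, $i\in\mathcal I$, be the projections onto them. Only finitely many are nonzero on $V_{\le j}$. On that space, $P_i$ therefore agrees with a finite product of the commuting projections $(I-P_0)Q$, $Q\in\mathcal P$. Hence $P_i\in\mathcal P$, and every $Q\in\mathcal P$ satisfies
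$$Q=QP_0+\sum_{i\in J}P_i\quad\text{for some }J\subseteq\mathcal I.\tag{10}$$

Set $\mathcal G=\sigma(P_0V)$ and $\mathcal A_i=\sigma(P_iV)$. By (10), each $P_i$ is minimal, and it is non-Gaussian by the choice of $P_0$. Each of these factors is $X$-independent of the join of the others, so they are mutually $X$-independent. They generate $\sigma(V)=\mathcal B$, and (10) gives (9).

In any other such decomposition, the Gaussian part lies in $\mathcal G$, and the other factors are among the $\mathcal A_i$. Since they generate $\mathcal B$, (4) shows that the two decompositions agree. $\square$

A *solution* of the ICA problem (5) is a Borel injection $g=(g_1,\dots,g_r)$ into a product of standard Borel spaces such that the $g_j$ are nonconstant and the clouds $(g_j(X_t))_{t\in T}$ are independent. The sources are *identifiable* if every solution determines a partition $J_1,\dots,J_r$ of $\{1,\dots,n\}$ such that $g_j\circ f$ is an injective function of $(z_i)_{i\in J_j}$. In that case $r\le n$, and every solution with $r=n$ recovers the sources up to order and componentwise relabeling.

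**Theorem 3 (Identifiability)** *Let the sources in (5) be admissible and irreducible. They are identifiable if and only if no two of them are Gaussian twins.*

*Proof* The cloud $X$ is admissible by Lemma 1. The sources correspond to minimal, mutually orthogonal projections $R_1,\dots,R_n\in\mathcal P$ with sum $I$.

Let $Q\in\mathcal P$. If $R_jQR_i=0$ for all $i\ne j$, then $Q$ commutes with each $R_i$. By minimality, $Q$ is then a sum of some of the $R_i$. If this holds for every $Q$, the sources are identifiable.

Suppose instead that $B=R_jQR_i\ne0$ for some $i\ne j$. By (10), a non-Gaussian minimal projection commutes with $Q$. Hence $R_i$ and $R_j$ are both Gaussian. On $P_0V$, define
$$C_{st}(v,w)=\operatorname{Cov}(v(X_s),w(X_t)),\qquad s,t\in T.$$
For every $P\in\mathcal P$, independence gives $C_{st}(Pv,w)=C_{st}(Pv,Pw)=C_{st}(v,Pw)$. With $B^*=R_iQR_j$, it follows that
$$C_{st}(B^*Bv,w)=C_{st}(Bv,Bw)=C_{st}(v,B^*Bw).\tag{11}$$
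The operator $B^*B$ is symmetric on each finite-dimensional space $R_iV_l$, so it is diagonalizable. By (11), its distinct eigenspaces are uncorrelated, and hence $X$-independent. Irreducibility gives $B^*B=cI$ on $R_iV$ for some $c>0$. Likewise $BB^*=cI$ on $R_jV$. Thus $B/\sqrt c$ is a bijection from $R_iV$ to $R_jV$ that preserves every $C_{st}$. After centering, a basis and its image show that the two sources are twins.

Conversely, suppose that two sources are twins, with generating sequences $(u_l)$ and $(u_l')$. Replace them by $(u_l+u_l')_l$ and $(u_l-u_l')_l$. The resulting clouds are jointly Gaussian and uncorrelated, so this is a solution with $r=n$. Its two new components are not functions of single sources. $\square$

**Remark 2 (The exceptional case)** Suppose that whole measures are observed in (1). For a Gaussian source, the covariance between distinct points defines a bounded symmetric operator on the closed span of its centered generating functions. A proper reducing subspace would split the source. So an irreducible Gaussian source is generated by one function, and its measure is a relabeling of $\mathcal N(S_i,c)$ with $S_i$ Gaussian. Thus Example 1 with two Gaussian parameters of equal variance is the *only* obstruction.

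**Remark 3 (Recovery of the parameters)** A solution $g$ with $r=n$ also recovers the $S_i$ in an identifiable model (1). After reordering, $(g_i)_\sharp\beta$ is a fixed relabeling of $\mathcal E_i(S_i)$. It determines $S_i$, up to relabeling, whenever $\mathcal E_i$ is injective.

A fitted demixing map makes its components only approximately independent. Let $T$ be finite. For a Borel map $g=(g_1,\dots,g_r)$, let $\Delta(g)$ be the total variation distance between the joint law of the clouds $(g_j(X_t))_{t\in T}$ and the product of their laws.

**Theorem 4 (Stability)** *Let $X$ be admissible and $T$ finite.*

*(a) Let $g^N=(a_N,a_N')$ be Borel injections with $\Delta(g^N)\to0$. Then there is a factor $\mathcal A$ such that, along a subsequence, $\mathbb E_\mu[\varphi\mid a_N]\to\mathbb E_\mu[\varphi\mid\mathcal A]$ in $L^2(\mu)$ for every $\varphi\in L^2(\mu)$.*

*(b) Suppose that $X$ has $n$ identifiable sources as in Theorem 3, with factors $\mathcal A_1,\dots,\mathcal A_n$. Let $g^N=(g_1^N,\dots,g_n^N)$ be Borel injections with $\Delta(g^N)\to0$. Assume that the law of each pair $(g_j^N(X_1),g_j^N(X_2))$ stays bounded away from the product of its marginals in total variation. Then, after reordering the components for each $N$,*
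$$\mathbb E_\mu[\varphi\mid g_i^N]\to\mathbb E_\mu[\varphi\mid\mathcal A_i]\quad\text{in }L^2(\mu),\text{ for all }i\text{ and }\varphi\in L^2(\mu).$$

*Proof* (a) Put $\lambda_N=g^N_\sharp\mu+(a_N)_\sharp\mu\otimes(a_N')_\sharp\mu$ and $\rho_N=d(g^N_\sharp\mu)/d\lambda_N$. The map $U_Ne=\sqrt{\rho_N}\,\big(e\circ(g^N)^{-1}\big)$ is an isometry from $L^2(\mu)$ into $L^2(\lambda_N)$.

Consider the law of $(g^N(X_1),g^N(X_2))$, and the law obtained from it by making the two component clouds independent. By (A1), both have densities with respect to $\lambda_N\otimes\lambda_N$. Their square roots differ by at most $\sqrt{2\Delta(g^N)}$ in $L^2$. Applying (6) to these densities gives $U_NKU_N^*$ and an operator $K_N$, with
$$\|K_N-U_NKU_N^*\|\le2\sqrt{2\Delta(g^N)}\to0.\tag{12}$$

Both component clouds satisfy (A1) and (A2). As in (8), the positive eigenvalues of $K_N$ have orthonormal eigenvectors $w_{pq}^N=w_{00}^N\,(u_p^N\otimes u_q'^N)$, where $w_{00}^N\ge0$ and each index is ordered by decreasing eigenvalue. Since $\operatorname{tr}K_N=1$, an eigenvalue above $s>0$ has $p,q\le1/s$.

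Pass to a diagonal subsequence on which the eigenvalue for each $(p,q)$ converges, counting missing indices as eigenvalue zero. By (12), a positive limit is some $s_j$, and then the distance from $w_{pq}^N$ to $U_NE_j$ tends to zero. Along a further subsequence, $U_N^*w_{pq}^N$ converges to some $e_{pq}\in E_j$. These limits are orthonormal. By (12) their number in $E_j$ is $\dim E_j$, so they span it. Also $e_{00}=h$. Since
$$U_N^*w_{pq}^N=(U_N^*w_{00}^N)\,u_p^N(a_N)\,u_q'^N(a_N')$$
and $h>0$, we obtain the limits in $\mu$-probability
$$u_p^N(a_N)\to u_p:=e_{p0}/h,\qquad u_q'^N(a_N')\to u_q':=e_{0q}/h,$$
together with $e_{pq}=hu_pu_q'$.

Let $\mathcal A$ and $\mathcal A'$ be generated by the $u_p$ and by the $u_q'$, respectively. Every function in every $F_j$ is $\mathcal A\vee\mathcal A'$-measurable, so $\mathcal A\vee\mathcal A'=\mathcal B$. They are $X$-independent, because $\Delta(g^N)\to0$ and the generators converge in probability.

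Let $\varphi$ and $\varphi'$ be bounded continuous functions of finitely many $u_p$ and $u_q'$, respectively. Let $\varphi_N,\varphi_N'$ be the same functions of the approximating generators. Since $\Delta(g^N)\to0$, we have $\mathbb E_\mu[\varphi_N'\mid a_N]-\mathbb E_\mu\varphi_N'\to0$ in $L^1$, and by boundedness also in $L^2$. Hence
$$\mathbb E_\mu[\varphi\varphi'\mid a_N]=\varphi_N\,\mathbb E_\mu[\varphi_N'\mid a_N]+o(1)\to\varphi\,\mathbb E_\mu\varphi'=\mathbb E_\mu[\varphi\varphi'\mid\mathcal A].$$
Such products span a dense subspace of $L^2(\mu)$, which proves (a).

(b) Along any subsequence, apply (a) to each component paired with the remaining ones. This gives $n$ limiting factors, each generated by a set of sources. These sets are disjoint, since $\mathbb E_\mu[\mathbb E_\mu[\varphi\mid g_i^N]\mid g_j^N]\to\mathbb E_\mu\varphi$ for bounded $\varphi$ and $i\ne j$.

If the $j$th limit were trivial, then $\mathbb E_{\mu\otimes\mu}[k\mid\sigma(g_j^N)\otimes\sigma(g_j^N)]\to1$ in $L^1$, as one sees by approximating $k$ by finite sums of bounded products. The pair $(g_j^N(X_1),g_j^N(X_2))$ would then be asymptotically independent, contrary to assumption. So the $n$ sets are disjoint and nonempty, and each is a singleton.

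Thus every subsequence has a further subsequence converging to a permutation of the sources. Strong convergence of contractions on $L^2(\mu)$ is metrizable, so the claim follows. $\square$

**Remark 4** Theorem 4 places no bound on the complexity of the maps $g^N$, since the compactness comes from $K$. For the eigenfunctions themselves, Proposition 3 in the Appendix gives an explicit error bound. It is linear in the Hellinger error of an estimated two-point density, and its constant does not depend on $f$.

## 4 Examples

Irreducibility is needed in Theorem 3, because a measurable map can encode two sources in one real number. We now show that it is automatic for the usual scalar sources. All statements in Sections 4.1 and 4.2 hold already for $T=\{1,2\}$.

### 4.1 Monotone case

Let $(q_s)$ be a measurable family of positive probability densities with respect to a $\sigma$-finite measure on a subset of $\mathbb R$, not concentrated at one point. Assume that $q_{s'}/q_s$ is strictly increasing whenever $s<s'$. Examples are the natural one-parameter exponential families, including Poisson and negative binomial counts, and the translates of a strictly log-concave density on $\mathbb R$. The next proof uses the classical compound-kernel argument of total positivity [14].

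**Proposition 1** *Let $Z$ be sampled from $q_S$, where $S$ is any nonconstant random variable. Then $Z$ is admissible and irreducible, and its feature space is spanned by one strictly increasing function.*

*Proof* The two-point density $p(z,y)=\mathbb E\,q_S(z)q_S(y)$ is positive and almost everywhere finite. This gives (A1) and (A2). Let $S'$ be an independent copy of $S$, and put $d(z,z')=q_S(z)q_{S'}(z')-q_S(z')q_{S'}(z)$. For almost all $z<z'$ and $y<y'$,
$$p(z,y)p(z',y')-p(z,y')p(z',y)=\tfrac12\,\mathbb E[d(z,z')\,d(y,y')]>0.$$
The same strict inequality then holds for $k$ and for $\sqrt k$.

Identify antisymmetric functions of two variables with functions on $\{z<z'\}$. On this space $H\otimes H$ has a positive kernel. By the first part of Lemma 2, the largest eigenvalue $s_0s_1$ of $K\otimes K$ on this space is simple and has a positive eigenfunction. Thus $\dim E_1=1$, and a generator $u$ of $F_1$ satisfies $u(z)<u(z')$ for almost all $z<z'$.

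It follows that $\mu((-\infty,z))=\mu\{u<u(z)\}$ for almost every $z$. So $u$ is strictly increasing on a set of full measure, and it generates $\mathcal B$. Lemma 2 gives (A3), and (7) gives $V=\mathbb Ru$. Irreducibility follows from Theorem 1. $\square$

For $n$ such sources, $\dim V=n$. Any orthonormal basis $\Phi=(\Phi_1,\dots,\Phi_n)$ of $V$ satisfies
$$\Phi(f(z))=A\,\big(u_1(z_1),\dots,u_n(z_n)\big)^{T},\tag{13}$$
with $A$ orthogonal and each $u_i$ strictly increasing. Under $\nu$, the $u_i$ are independent, with mean zero and variance one. So (13) is exactly the classical linear ICA problem, whatever $f$ is. Discrete sources are never Gaussian, so count data of this kind are identifiable after any injective scrambling.

**Corollary 1** *Let $\beta=f_\sharp\mathcal N(S,cI)$, where $c>0$, $f$ is a Borel injection, and the $S_i$ are independent and nonconstant. The sources are identifiable from two points per cloud if and only if no two $S_i$ are Gaussian with the same variance.*

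*Proof* Consider one source, and put $\Lambda(r)=\log\mathbb E\exp((rS_i-S_i^2)/c)$. This function is smooth, and $\Lambda''>0$. Up to functions of $z$ alone and of $y$ alone, $\log k(z,y)$ equals $\Lambda(z+y)$.

Suppose that the source is Gaussian. By Lemma 4, its increasing feature $u$ makes $(u(Z_1),u(Z_2))$ Gaussian, and this pair is nondegenerate by (A1). Since $k$ is invariant under relabeling,
$$\Lambda(z+y)=\gamma\,u(z)u(y)+b(z)+b(y)\quad\text{almost everywhere},$$
for some function $b$ and some $\gamma\ne0$. Subtracting this identity at two values of $y$ shows that $u$ has a smooth version, and then so does $b$. Therefore $\Lambda''(z+y)=\gamma u'(z)u'(y)$, which forces $\log|u'|$ to be affine. As $u(Z_1)$ is unbounded in both directions, $u$ itself is affine. Hence $Z_1$ is Gaussian, and so is $S_i$.

Conversely, a Gaussian $S_i$ of variance $\sigma^2$ gives a Gaussian source with maximal correlation $\sigma^2/(\sigma^2+c)$. Two such sources are therefore twins exactly when their variances agree. Theorem 3 and Proposition 1 complete the proof. $\square$

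In particular, the uniform and Gaussian parameters used in the experiments of [16] remain identifiable when the rotation is replaced by any measurable injection.

### 4.2 Non-monotone and compactly supported case

**Proposition 2** *Let $Z$ be an admissible cloud whose one-point law is equivalent to Lebesgue measure on an open interval. If $z\mapsto\operatorname{Law}(Z_2\mid Z_1=z)$ is locally Lipschitz in total variation, then $Z$ is irreducible.*

*Proof* Suppose that $(\mathcal A,\mathcal A')$ is a splitting into nontrivial factors. By Lemma 1 and (A3), there are bounded $b,b'$ such that $v=Mb$ and $w=Mb'$ are nonconstant and measurable with respect to $\mathcal A$ and $\mathcal A'$, respectively. Both functions are locally Lipschitz, so each has nonzero derivative on a set of positive measure. By the area formula, the laws of $v(Z_1)$ and $w(Z_1)$ have nonzero absolutely continuous parts. By independence, so does their joint law in $\mathbb R^2$. But that law is carried by a locally Lipschitz curve, which has zero area. $\square$

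**Example 2** Let $\mathcal E_i(s)$ be uniform on $[s-1,s+1]$, and let $S_i$ have a bounded positive density on $\mathbb R$. Condition (A1) is clear. Condition (A2) holds because $s\mapsto\mathcal E_i(s)(A)$ is continuous. Condition (A3) holds because the posterior of $S_i$ given $z$ has support $[z-1,z+1]$. The two-point density $p(z,\cdot)$ is Lipschitz in $z$ as an element of $L^1$, so Proposition 2 applies.

Here $k(z,y)=0$ for $|z-y|>2$, whereas an admissible Gaussian source has $k>0$ by the Feldman–Hájek dichotomy. These sources are therefore always identifiable, even when all $S_i$ are standard Gaussian.

### 4.3 Necessity of the assumptions

Theorem 2 fails if any one of (A1)–(A3) is removed.

**Example 3** Let $X_1$ be uniform on $\{0,1\}^2$. If $X_2=X_1$, only (A2) fails. If $X_2$ is an independent copy of $X_1$, only (A3) fails. In both cases, any two of $x_1$, $x_2$ and $x_1+x_2\bmod2$ give a splitting into irreducible non-Gaussian factors.

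**Example 4** Let $X_t=\Pi_0+\Pi_t$, where $\Pi_0,\Pi_1,\dots$ are independent Poisson processes of rate one on $[0,1]$. Condition (A2) follows by conditioning on $\Pi_0=0$. Condition (A3) holds because the points of $x$ are the fixed atoms of $X_2$ given $X_1=x$.

Restriction to any interval defines a factor. Since $\mu$ has an atom, there is no nontrivial Gaussian factor. If Theorem 2 held, repeated bisection would place some $\mathcal A_i$ inside the factors of a shrinking sequence of intervals. Their intersection is trivial, a contradiction.

**Remark 5** Let $(X_1,X_2)$ be a uniformly chosen oriented edge of a finite graph without isolated vertices. Admissibility means that the graph is connected and non-bipartite, and that distinct vertices have distinct neighborhoods. Splittings are direct product decompositions. In this special case, Theorem 2 recovers the unique factorization of such graphs, which goes back to McKenzie [18].

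## 5 Discussion

For admissible point-cloud data, nonlinear ICA has essentially the same answer as linear ICA: the components are unique apart from rotations of Gaussian sources. The reason is Theorem 1, by which a single graph Laplacian linearizes all decompositions at once.

Our model requires the measures to be products before mixing, which the almost-isometry assumption of [16] does not. Some structure is necessary, since an unrestricted $\mathcal E$ can absorb any transformation that preserves the law of $S$. Theorem 4 is qualitative, and rates for it under smoothness assumptions remain open. So does the theory without (A1), where Example 4 shows that continuous families of components must be allowed.

## Appendix

**Lemma 1** *Let $(\mathcal A,\mathcal A')$ be a splitting. Then $M=M_{\mathcal A}\otimes M_{\mathcal A'}$, and $X$ is admissible if and only if $X|\mathcal A$ and $X|\mathcal A'$ are. In that case $k=k_{\mathcal A}\otimes k_{\mathcal A'}$.*

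*Proof* Identify $X_t$ with $(Y_t,Y_t')$, where $Y$ and $Y'$ are independent clouds. The one-point and two-point laws are products. This gives the statements about $M$, $k$ and (A1). It also gives $\mathcal S=\mathcal S_{\mathcal A}\vee\mathcal S_{\mathcal A'}$, so the statement about (A3) follows from (4).

Condition (A2) clearly passes to factors. Conversely, suppose that it holds for $Y$ and $Y'$, and that $1_A(X_1)=1_B(X_2)$. Conditioning on $Y'$ shows that almost all sections of $A$ and of $B$ have measure $0$ or $1$. Hence $A,B\in\mathcal A'$, and (A2) for $Y'$ gives $\mu(A)\in\{0,1\}$. $\square$

**Lemma 2** *Let $H\ne0$ be a Hilbert–Schmidt operator with a nonnegative kernel. Suppose that the kernel can vanish on both $A\times B^c$ and $A^c\times B$ only if $A$ is null or conull. Then the largest eigenvalue of $HH^*$ is simple and has an almost everywhere positive eigenfunction.*

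*Under (A1) and (A2) this applies to (6), and $\bigvee_j\mathcal B_j=\mathcal S$.*

*Proof* The first part is the Perron–Frobenius argument. If $e$ is a top eigenfunction, then so is $|e|$, because $\|H^*|e|\|\ge\|H^*e\|$. Hence the positive and negative parts of $e$ lie in the top eigenspace. For a nonnegative top eigenfunction $e$, put $A=\{e>0\}$ and $B=\{H^*e>0\}$. The kernel vanishes on $A\times B^c$ by the definition of $B$, and on $A^c\times B$ by the eigenvalue equation. Thus $A$ is conull. Every top eigenfunction therefore has a strict sign, and no two can be orthogonal.

For (6), the hypothesis is (A2). The kernel $k$ is $\mathcal S\otimes\mathcal B$-measurable, since its integrals against bounded functions of $y$ are $\mathcal S$-measurable. So the range of $H$ consists of $\mathcal S$-measurable functions, and $\mathcal B_\infty:=\bigvee_j\mathcal B_j\subseteq\mathcal S$.

Conversely, the singular value expansion of $\sqrt k$ shows that $r(x,y)=\sqrt{k(x,y)}/h(x)$ is $\mathcal B_\infty\otimes\mathcal B$-measurable. Since $\int k(x,y)\,d\mu(y)=1$, we have
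$$k(x,y)=\frac{r(x,y)^2}{\int r(x,y')^2\,d\mu(y')}.$$
Thus $k$ is $\mathcal B_\infty\otimes\mathcal B$-measurable, and $\mathcal S\subseteq\mathcal B_\infty$. $\square$

**Lemma 3** *Let $P,Q\in\mathcal P$, and form (2) by summing over the $V_j$. Then $V^*$ is Gaussian, and the five spaces generate mutually $X$-independent $\sigma$-algebras.*

*Proof* Fix finitely many indices $l$ and $t$, and put $\xi=(v_l(X_t))_{l,t}$ and $\xi'=(v_l'(X_t))_{l,t}$. These vectors are independent because $P\in\mathcal P$. The two linear combinations given by (3) are independent because $Q\in\mathcal P$. Their coefficient matrices are diagonal and invertible. By the Ghurye–Olkin theorem, $V^*$ is Gaussian.

For a finitely supported family $w=(w_t)_{t\in T}$ in $V$, let
$$\chi(w)=\mathbb E\exp\Big(\mathrm i\sum_tw_t(X_t)\Big).$$
Projections act on such families entrywise, and for every $R\in\mathcal P$,
$$\chi(w)=\chi(Rw)\,\chi(w-Rw).\tag{14}$$
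Write $P^{(1)}=P$ and $P^{(0)}=I-P$, and likewise for $Q$.

Fix a family $w$ with entries in $V^{ab}$. For families $v$ with entries in $V^*$, Gaussianity gives $\chi(v)\ne0$, so we may define $r(v)=\chi(v+w)/\chi(v)$. Applying (14) to the numerator and denominator gives
$$r(v)=r(P^{(a)}v)=r(Q^{(b)}v).$$
On each plane in (3), the operator $Q^{(b)}P^{(a)}$ has norm less than one. By iteration and continuity, $r(v)=r(0)$. That is, $\chi(v+w)=\chi(v)\chi(w)$.

Finally, let $w^{ab}$ have entries in $V^{ab}$. Using (14) for $P$ and then for $Q$, we obtain
$$\chi\Big(v+\sum_{a,b}w^{ab}\Big)=\prod_{a,b}\chi\big(Q^{(b)}P^{(a)}v+w^{ab}\big)=\prod_{a,b}\chi\big(Q^{(b)}P^{(a)}v\big)\chi(w^{ab})=\chi(v)\prod_{a,b}\chi(w^{ab}).$$
This is mutual independence. $\square$

**Lemma 4** *A factor of an admissible cloud is Gaussian if and only if its feature space is Gaussian.*

*Proof* By Theorem 1 and Lemma 1 we may assume that the factor is $\mathcal B$. If $V$ is Gaussian, then so is $\mathcal B=\sigma(V)$.

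Conversely, let a Gaussian sequence $(u_l)$ generate $\mathcal B$. We may take it centered and orthonormal in $L^2(\mu)$. Consider the admissible cloud formed by $X$ and an independent copy $\tilde X$. It has the coordinate splitting, with projection $P$. It also has the splitting generated by $(u_l(x)+u_l(\tilde x))_l$ and $(u_l(x)-u_l(\tilde x))_l$, with projection $Q$.

By the Hermite expansion, conditioning on either of these two sequences multiplies the $L^2(\mu\otimes\mu)$ norm of a centered function of $x$ by at most $2^{-1/2}$. So neither sequence shares a nontrivial event with $x$, and $V^{11}=V^{10}=0$. The range of $P$ therefore lies in $V^*$, which is Gaussian by Lemma 3. By Theorem 1, this range is the feature space of $X$. $\square$

For the last result, let $X$ be admissible, and let $(X_1,X_2)$ have density $p$ with respect to $\lambda\otimes\lambda$, where $\lambda$ is $\sigma$-finite. Using $\sqrt p$ on $L^2(\lambda)$ in (6) gives the same positive eigenvalues and the same ratios $F_j$. Let $\hat p$ be any probability density, such as a histogram of co-occurrences, and let $\hat K$ be the operator built from it.

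**Proposition 3** *Let $\varepsilon=\|\sqrt{\hat p}-\sqrt p\|_{L^2}$, and let $\delta_j$ be the distance from $s_j$ to the other eigenvalues of $K$ and to zero. Fix $j\ge1$, and let $\Phi$ be an orthonormal basis of $F_j$, viewed as a vector-valued function. Let $\hat e_0$ be a top unit eigenvector of $\hat K$. Let $\hat e$ be a vector of orthonormal eigenvectors of $\hat K$ in the positions that $s_j$ occupies in the ordered spectrum of $K$. Then, for some orthogonal matrix $O$, the function $\hat\Phi=O\hat e/\hat e_0$ satisfies*
$$\int\frac{|\hat\Phi-\Phi|^2}{1+|\hat\Phi|^2}\,d\nu\le32\,\varepsilon^2\big(\delta_0^{-2}+\delta_j^{-2}\big),$$
*where the integrand is read as $1$ on $\{\hat e_0=0\}$.*

*Proof* Write $\Phi=e/e_0$ with unit eigenvectors in $L^2(\lambda)$, so that $\nu=e_0^2\lambda$. The two square-root kernels have norm one, so $\|\hat K-K\|_{HS}\le2\varepsilon$.

The Davis–Kahan theorem in the form [25, Theorem 2] states that, after an orthogonal change of basis, the Frobenius error of a block of eigenvectors is at most $2^{3/2}\|\hat K-K\|_{HS}$ divided by the gap of that block in $K$. It applies here after compressing both operators to a finite-dimensional space that contains their leading eigenvectors. For a suitable sign of $\hat e_0$ and a suitable $O$, it gives
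$$\|\hat e_0-e_0\|^2\le32\varepsilon^2\delta_0^{-2},\qquad\|O\hat e-e\|^2\le32\varepsilon^2\delta_j^{-2}.$$
Where $\hat e_0\ne0$, we have $e_0(\Phi-\hat\Phi)=(e-O\hat e)-\hat\Phi(e_0-\hat e_0)$. By the Cauchy–Schwarz inequality, $e_0^2$ times the integrand is at most $|e-O\hat e|^2+|e_0-\hat e_0|^2$. This bound also holds where $\hat e_0=0$. Integrating it proves the claim. $\square$
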